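\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\declaretheorem[name=Theorem,parent=section]{theo}
\declaretheorem[name=Lemma,sibling=theo]{lemma}
\declaretheorem[name=Corollary,sibling=theo]{coro}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\begin{document}

\begin{center}
{\Large Ginibre point fields in every dimension\\ and over the octonions}

\bigskip
\begin{quote}
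Kargin used quaternion determinants to define a rotation-invariant random point field in $\R^3$, and asked whether it has a counterpart in $\R^4$. We construct the counterpart in $\R^d$, for every $d$ and every number of points, and compute all its correlation functions. We also construct and solve fields with $3n$ points, for every $n$, on the product of the line and the octonion projective plane. For absolutely continuous weights, the octonion fields and the fields with $d\ge5$ and at least two points have no real, complex or quaternion Hermitian kernel. Both constructions rest on a determinant for Hankel matrices of arbitrary size with entries in a simple Euclidean Jordan algebra.
\end{quote}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\tableofcontents

\section{Introduction}

The simplest way to make $N$ random points repel each other is to choose $N$ functions and use the squared modulus of their determinant as a joint density. All correlation functions are then determinants of a single kernel \cite{hkpv}. The functions $1,x,\dots,x^{N-1}$ with a Gaussian weight give the GUE on the line and the Ginibre ensemble in the plane \cite{ginibre}.

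The functions may also take quaternion values \cite{dyson70,kargin14,kassel}. Kargin \cite{kargin} applied this to the powers of a pure quaternion and obtained a rotation-invariant field in $\R^3$, the 3D Ginibre field. He proved a Christoffel--Darboux formula for its kernel. Among his open problems are the size of the holes in this field and the existence of a similar field in $\R^4$.

Behind the second problem is a limitation of the whole method. It needs an associative division algebra, and the only ones are $\R$, $\C$ and $\bH$. Vectors in $\R^d$ can be multiplied in a Clifford algebra, but in high dimensions this algebra has zero divisors. Hermitian octonion matrices have a determinant in sizes up to three, and octonion random matrix theory stops at that size \cite{forrester}. Dyson already recorded his failure to fit the octonions into his threefold way \cite{dyson62}.

We show that for the matrices that come from orthogonal polynomials, associativity is not needed. Hankel matrices of any size, with entries in any simple Euclidean Jordan algebra, have a polynomial determinant with all the positivity that a point field requires. The algebras of Hermitian matrices over $\R,\C,\bH$ give ordinary determinantal fields. The remaining algebras give new ones: the spin factors extend Kargin's field to every $\R^d$, and the exceptional algebra gives octonion fields with arbitrarily many points.

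Several ingredients have precedents. Our determinant is defined by an identity which, for scalars, is the particle--hole duality of discrete orthogonal polynomial ensembles \cite{borodin}. In size one it is the usual Jordan determinant, whose hyperbolicity was used by Amini and Br\"and\'en \cite{amini} to construct non-representable matroids. For vectors in $\R^d$, inverse differences, Clifford matrices and Pfaffians are familiar tools in rational interpolation \cite{mcleod,gm,gmbw}. Our Pfaffian formula reduces to Schur's for $d=1$ and to an identity of Okada \cite{okada} for $d=2$. A different quaternion kernel on $\R^4$, which singles out the real axis, was proposed in \cite{kargin14}. To our knowledge, the fields for $d\ge4$, the exceptional Hankel determinant and the octonion fields with more than three points are new.

Section \ref{secResults} states the results and Section \ref{secDef} collects definitions. The determinant is constructed in Section \ref{secHankel}. Sections \ref{secJordan} and \ref{secRd} treat the fields over Jordan algebras and in $\R^d$. Section \ref{secNew} compares them with quaternion fields, and Section \ref{secOpen} lists some questions. Two calculations are left to the appendices.

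\section{Brief description of the results}\label{secResults}

Each statement carries the number that it has in the section containing its proof. Throughout, $\Delta(y)=\prod_{i<j}(y_j-y_i)$.

We begin with $\R^d$. Fix a linear map $\gamma$ from $\R^d$ to the Hermitian $\kappa\times\kappa$ matrices such that $\gamma(x)^2=|x|^2I$, and put
\[
F_N(x_1,\dots,x_N)=\Big|\det\big[\gamma(x_i)^{j-1}\big]_{i,j=1}^N\Big|^{2/\kappa}.
\]
Let $\mu$ be a probability measure on $\R^d$ with a radial density and finite moments. Let $q_0,q_1,\dots$ be the orthonormal polynomials for the law of $\pm|x|$, where $x$ has law $\mu$ and the sign is fair and independent. Define
\[
\bK_N(x,x')=\sum_{j=0}^{N-1}q_j(\gamma(x))\,q_j(\gamma(x')).
\]

\begin{restatable*}{theo}{theoRd}\label{theoRd}
Let $d,N\ge1$.
\begin{enumerate}
\item $F_N$ is a polynomial. If the numbers $y_i=|x_i|^2$ are distinct, then
\[
F_N=\Delta(y)\,\Pf\Big[\frac{|x_i-x_j|^2}{y_j-y_i}\Big].
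\]
Here the diagonal is zero, and for odd $N$ the skew matrix is bordered by a first row $(0,1,\dots,1)$.
\item The field of $N$ points with joint law proportional to $F_N\,d\mu^{\otimes N}$ is strongly Rayleigh. Its correlation functions with respect to $\mu$ are
\[
R_k=\sum_{\pi\in S_k}\operatorname{sgn}\pi\prod_{(i_1\dots i_l)}\frac1\kappa\Tr\big[\bK_N(x_{i_1},x_{i_2})\cdots\bK_N(x_{i_l},x_{i_1})\big],
\]
where the product is over the cycles of $\pi$.
\item If $\mu$ is standard Gaussian, the squared norms of the points are distributed as the union of two independent Laguerre unitary ensembles. These have $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ points and weights $y^{d/2-1}e^{-y/2}$ and $y^{d/2}e^{-y/2}$.
\end{enumerate}
\end{restatable*}

The strong Rayleigh property is recalled in Section \ref{secDef}. It implies that the number of points in any set is a sum of independent Bernoulli variables.

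The field is invariant under $O(d)$. For Gaussian $\mu$ it is the GUE when $d=1$. When $d=3$ it is Kargin's field: the Pauli matrices give $\kappa=2$, and $F_N$ is the Moore determinant of $VV^*$, where $V$ is the quaternion Vandermonde matrix. When $d=2$ it is the determinantal field spanned by $1,z,|z|^2,z|z|^2,\dots$, which differs from the classical Ginibre ensemble.

The positivity of the sums in (2) is not formal. For a constant matrix kernel equal to a rank-one projection, the same expression with $k=2$ equals $\kappa^{-2}-\kappa^{-1}$.

Part (3) determines the law of the distance from the origin to the Gaussian field. The next result answers Kargin's question about holes at other points.

\begin{restatable*}{theo}{theoHoles}\label{theoHoles}
Consider the field of Theorem \ref{theoRd} with $d\ge2$. Let $B$ be the ball with center $x$ and radius $t<|x|$, let $M$ be the expected number of points in $B$, and put $\theta=(t/|x|)^{d-1}$. Then
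\[
e^{-M/(1-\theta)}\le\mathbb P(B\text{ contains no point})\le e^{-M}.
\]
\end{restatable*}

Thus holes that are small compared with $|x|$ have, to leading exponential order, the same probability as in a Poisson field. For example, take Kargin's field and $|x|=2s\sqrt N$ with $0<s<1$ fixed. By the density asymptotics of \cite{kargin}, the probability that the nearest point is farther than $tN^{1/6}$ from $x$ tends to $\exp\big(-t^3\sqrt{1-s^2}/(6\pi s^2)\big)$.

We turn to the general construction. Let $J$ be a simple Euclidean Jordan algebra of rank $r$, with unit $e$ and determinant $\det$. Let $X$ be its manifold of primitive idempotents. For $J=\Herm_3(\bO)$ we have $r=3$, and $X$ is the octonion projective plane.

Let $\MM_n$ be the space of linear maps $m$ from the real polynomials of degree at most $2n-2$ to $J$, with $\MM_0=0$. Such a map is the same as an $n\times n$ Hankel matrix $[m(z^{i+j})]_{0\le i,j<n}$ with entries in $J$. A $J$-valued measure on $\R$ with finite moments defines an element of every $\MM_n$.

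\begin{restatable*}{theo}{theoHankel}\label{theoHankel}
There is a unique sequence of polynomials $D_n$ on $\MM_n$, with $D_0=1$, such that
\[
D_p\Big(\sum_{i=1}^{p+q}a_i\delta_{y_i}\Big)=\Delta(y)^{2r}\prod_{i=1}^{p+q}\det a_i\cdot D_q\Big(\sum_{i=1}^{p+q}\frac{a_i^{-1}}{\omega'(y_i)^2}\,\delta_{y_i}\Big)
\]
for all $p,q\ge0$, distinct real $y_i$ and invertible $a_i\in J$, where $\omega(z)=\prod_i(z-y_i)$. For $n\ge1$:
\begin{enumerate}
\item $D_n$ is homogeneous of degree $rn$, and it is affine in each direction $c\delta_y$, where $c\in X$, $y\in\R$.
\item $D_n$ is hyperbolic. It is positive on a hyperbolicity cone $\Gamma_n$ whose closure contains every $c\delta_y$.
\item $D_n(\nu e)=\det[\nu(z^{i+j})]^r$ for real functionals $\nu$. If $\rho$ is a unital Jordan homomorphism from $J$ to $\Herm_s(\C)$, then
\[
\det\big[\rho(m(z^{i+j}))\big]_{0\le i,j<n}=D_n(m)^{s/r}.
\]
\end{enumerate}
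\end{restatable*}

By (3), $D_n$ is the usual or Moore determinant of a block Hankel matrix when $J$ consists of Hermitian matrices over $\R$, $\C$ or $\bH$. The algebra $\Herm_3(\bO)$ has no representation $\rho$.

We also need the determinant in other bases. Let $\ell=(\ell_1,\dots,\ell_k)$ be a basis of the real polynomials of degree less than $k$, and let $\det\ell$ be the determinant of its coefficient matrix. A matrix of the form $A=[m(\ell_i\ell_j)]$ determines $m\in\MM_k$, and we put
\[
\Det_\ell A=(\det\ell)^{2r}D_k(m).
\]

Let $\nu$ be a positive measure on $\R$ with finite moments and infinite support. Let $p_j$ be its orthonormal polynomials and $K_n(y,y')=\sum_{j<n}p_j(y)p_j(y')$. Let $\sigma$ be the $\Aut J$-invariant measure on $X$ of total mass $r$.

\begin{restatable*}{theo}{theoField}\label{theoField}
Let $n\ge1$ and $N=rn$, and give $\R\times X$ the background measure $\nu\otimes\sigma$.
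\begin{enumerate}
\item The function $D_n\big(\sum_{i=1}^Nc_i\delta_{y_i}\big)/\big(N!\,D_n(\nu e)\big)$ is a probability density. The field of points $(y_i,c_i)$ is strongly Rayleigh and invariant under $\Aut J$.
\item The $y_i$ are distributed as the union of $r$ independent determinantal fields with kernel $K_n$.
\item For distinct $y_1,\dots,y_k$, the correlation function $R_k$ is the coefficient of $t_1\cdots t_k$ in $G(t_1c_1,\dots,t_kc_k)$, where $G$ is the polynomial
\[
G(a_1,\dots,a_k)=\prod_{i=1}^k\det a_i\cdot\Det_\ell\Big(\big[K_n(y_i,y_j)e\big]+\diag(a_i^{-1})\Big).
\]
Here $\ell_i(z)=(y_i-y_0)K_n(y_i,y_0)\prod_{1\le j\le k,\,j\ne i}(z-y_j)$, and $y_0$ is any real number outside a finite set.
\end{enumerate}
\end{restatable*}

As for an ordinary determinantal field, $R_k$ is given by a $k\times k$ determinant in which $n$ enters only through the kernel. We can therefore pass to the limit.

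\begin{restatable*}{coro}{coroLimit}\label{coroLimit}
For each $n$, take $\nu=w_n(y)\,dy$ in Theorem \ref{theoField}, with $w_n>0$ on an open interval $U$. Suppose that $\sqrt{w_n(y)w_n(y')}\,K_n(y,y')$ converges locally uniformly on $U^2$ to a kernel $\KK$ that is nonzero almost everywhere. Then the fields converge in distribution on $U\times X$, and the limit depends only on $J$ and $\KK$.
\end{restatable*}

In particular, there are octonion sine, Airy and Bessel fields. Finally, the constructions do leave the classical family.

\begin{restatable*}{theo}{theoNew}\label{theoNew}
The following fields are not determinantal for any Hermitian kernel with values in $\R$, $\C$ or $\bH$:
\begin{enumerate}
\item the field of Theorem \ref{theoRd}, if $d\ge5$ and $N\ge2$;
\item the field of Theorem \ref{theoField}, if $\nu$ has a density and $J$ is $\Herm_3(\bO)$ or a spin factor of dimension at least $7$.
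\end{enumerate}
\end{restatable*}

\section{Definitions and preliminary facts}\label{secDef}

\subsection{Point fields}

Suppose that $N$ random points have a symmetric joint density with respect to a background measure. The correlation function $R_k$ is $N!/(N-k)!$ times the marginal density of $k$ points, and $R_k=0$ for $k>N$. As in \cite{kargin}, the field is \emph{determinantal} with a Hermitian kernel $K$ with values in $\bH$ if each $R_k$ is almost everywhere the Moore determinant of $[K(x_i,x_j)]$. This includes real and complex kernels.

\begin{defi}
A finite point field is \emph{strongly Rayleigh} if, for every measurable partition $B_1,\dots,B_l$ of the space, the polynomial $\E\prod_jz_j^{\#B_j}$ is nonzero whenever all $\operatorname{Im}z_j>0$. Here $\#B$ is the number of points in $B$.
\end{defi}

This notion comes from \cite{bbl}. It implies that $\E z^{\#B}$ has only real zeros, and that the counts in disjoint sets are negatively associated.

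The following lemma takes the place of the Dyson--Mehta theorem.

\begin{lemma}\label{lemField}
Let $Z$ be a homogeneous polynomial of degree $N$ on a finite-dimensional real vector space. Let $v$ be an integrable map from $(\Lambda,\mu)$ to this space, and let $w=\int v\,d\mu$. Suppose that $Z$ is affine in every direction $v(x)$, that $Z(\sum_{i=1}^Nv(x_i))\ge0$ for all $x_i$, and that $Z(w)>0$. Then $Z(\sum_iv(x_i))/(N!\,Z(w))$ is a probability density, and for bounded measurable $f$,
\begin{equation}\label{gen}
\E\prod_if(x_i)=Z\Big(\int fv\,d\mu\Big)\Big/Z(w).
\end{equation}
The function $R_k$ is the coefficient of $t_1\cdots t_k$ in $Z(w+\sum_{i\le k}t_iv(x_i))/Z(w)$.
\end{lemma}

\begin{proof}
The polynomial $Z(\sum_{i\le N}t_iv(x_i))$ is homogeneous of degree $N$ and affine in each $t_i$, so it is a multiple of $t_1\cdots t_N$. Hence
\[
Z\Big(\sum_iv(x_i)\Big)=\partial_{v(x_1)}\cdots\partial_{v(x_N)}Z.
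\]
The right side is linear in each $v(x_i)$, so it can be integrated one variable at a time. All the claims follow, because $\partial_u^jP=j!\,P(u)$ for a homogeneous polynomial $P$ of degree $j$.
\end{proof}

A real homogeneous polynomial $D$ is \emph{hyperbolic} in the direction $w$ if $D(w)\ne0$ and $t\mapsto D(m+tw)$ has only real zeros for each real $m$. We use G\aa rding's theorem \cite{garding}: the component $\Gamma$ of $\{D\ne0\}$ that contains $w$ is an open convex cone, and $D$ is hyperbolic in every direction in $\Gamma$. In particular, $D(m+iw')\ne0$ for real $m$ and $w'\in\Gamma$.

\subsection{Jordan algebras}

The simple Euclidean Jordan algebras are $\Herm_r(\R)$, $\Herm_r(\C)$, $\Herm_r(\bH)$ and $\Herm_3(\bO)$, with product $(ab+ba)/2$, and the spin factors. A spin factor is $\R\oplus\R^l$ with $l\ge2$. It has rank two, its determinant is $\det(\alpha,u)=\alpha^2-|u|^2$, and its primitive idempotents are $(1,u)/2$ with $|u|=1$. We use the following facts from \cite[Chapters II--V and X]{fk}.

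\begin{itemize}
\item Every $a\in J$ is $\sum_{j=1}^r\lambda_jc_j$, where the $c_j\in X$ are orthogonal and sum to $e$. Such a family is called a frame. We have $\det a=\prod\lambda_j$, and powers of $a$ are computed on the $\lambda_j$. The determinant is a homogeneous polynomial of degree $r$, and $(\det a)a^{-1}$ is polynomial in $a$.
\item The elements with all $\lambda_j>0$ form an open convex cone $\Omega$. The extreme rays of $\overline\Omega$ are spanned by the elements of $X$. The manifold $X$ is connected and homogeneous under $\Aut J$, and $\int c\,d\sigma(c)=e$.
\item For $b\in\Omega$, the quadratic representation of $b^{1/2}$ is a linear automorphism $g$ of $\Omega$ with $ge=b$, $\det(ga)=\det b\,\det a$ and $(ga)^{-1}=g^{-1}a^{-1}$.
\item In the complexified algebra, the elements of $J+i\Omega$ are invertible, and $a\mapsto-a^{-1}$ preserves $J+i\Omega$.
\end{itemize}

Let $W$ be the linear span of the polynomials $a\mapsto\det(a+b)$, $b\in J$. It is finite-dimensional and invariant under translations and real dilations.

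\begin{lemma}\label{lemW}
Let $f\in W$. Then $\deg f\le r$, the part of $f$ of degree $r$ is a multiple of $\det$, and $f$ is affine in every direction $c\in X$. Moreover, $a\mapsto\det a\cdot f(a^{-1})$ extends to an element of $W$.
\end{lemma}

\begin{proof}
The first two claims are clear. Let $b\in\Omega$ and let $g$ be as above. Since $g$ permutes extreme rays, $g^{-1}c=\lambda c'$ with $c'\in X$, and so $\det(b+tc)=(1+\lambda t)\det b$. Next, if $a=g^{-1}x$, then both sides of
\[
\det a\,\det(a^{-1}+b)=\det b\,\det(a+b^{-1})
\]
equal $\det(e+x)$. As $\Omega$ is open, the affine property extends to all $b$, and the identity extends to all invertible $b$. These are dense, so the corresponding translates of $\det$ span $W$.
\end{proof}

Taking $f=\det$ shows that $1\in W$.

\section{The Hankel determinant}\label{secHankel}

\theoHankel

For a measure $m=\sum a_i\delta_{y_i}$ with distinct nodes and invertible weights, write
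\[
m^*=\sum_i\frac{a_i^{-1}}{\omega'(y_i)^2}\,\delta_{y_i},\qquad C(m)=\Delta(y)^{2r}\prod_i\det a_i.
\]
Let $\mathrm{(I}_{p,q})$ denote the identity $D_p(m)=C(m)D_q(m^*)$ for measures with $p+q$ nodes. Since $\prod\omega'(y_i)=\pm\Delta(y)^2$, we have $m^{**}=m$ and $C(m)C(m^*)=1$. Thus $\mathrm{(I}_{p,q})$ is equivalent to $\mathrm{(I}_{q,p})$.

\subsection{Construction}

Given distinct nodes $y_1,\dots,y_{2n-1}$, Lagrange interpolation writes each $m\in\MM_n$ uniquely as
\begin{equation}\label{lagrange}
m=\sum_ia_i\delta_{y_i},\qquad a_i=\frac{\varphi_i}{\omega'(y_i)},\qquad\varphi_i=m\Big(\frac{\omega(z)}{z-y_i}\Big).
\end{equation}
Hence $\mathrm{(I}_{n,n-1})$ determines $D_n$ from $D_{n-1}$, which proves uniqueness. For existence, we must show that the result is a polynomial and does not depend on the nodes.

\begin{lemma}\label{lemConstruct}
There are homogeneous polynomials $D_n$ of degree $rn$, with $D_0=1$, that satisfy $\mathrm{(I}_{n,n-1})$ for $n\ge1$. For all $m\in\MM_n$ and $t\in\R$, the function $a\mapsto D_n(m+a\delta_t)$ belongs to $W$.
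\end{lemma}

\begin{proof}
Suppose that $D_{n-1}$ has been constructed. With the notation \eqref{lagrange}, put
\[
E(m,y)=C(m)D_{n-1}(m^*)=\pm\prod_i\det\varphi_i\cdot D_{n-1}(m^*),
\]
where the sign depends only on $n$ and $r$.

\emph{Step 1: $E$ is polynomial in $m$.} The polynomial $D_{n-1}(\sum b_i\delta_{y_i}/\omega'(y_i)^2)$ belongs to $W$ in each $b_i$ separately, so it belongs to $W^{\otimes(2n-1)}$. By Lemma \ref{lemW}, the same is true of $E$ as a function of the $a_i$. Its coefficients in a fixed basis of this tensor power are polynomials in $y$ divided by powers of $\Delta(y)$. Therefore $E$ is a polynomial in $(m,y)$ divided by a power of $\Delta(y)$.

\emph{Step 2: $E$ has no pole when nodes collide.} We have $\varphi_i=\Phi(y_i)$, where
\[
\Phi(\zeta)=m\Big(\frac{\omega(z)-\omega(\zeta)}{z-\zeta}\Big)
\]
is polynomial in $(\zeta,m,y)$. Fix any $y$, allowing repeated nodes. Each $\varphi_i$ is a surjective linear function of $m$, so for generic $m$ all the $\varphi_i$ are invertible. Near such a pair $(m,y)$,
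\[
m^*(z^l)=\sum_i\frac{y_i^l\,\varphi_i^{-1}}{\omega'(y_i)}=\frac1{2\pi i}\oint\frac{\zeta^l\,\Phi(\zeta)^{-1}}{\omega(\zeta)}\,d\zeta,
\]
where the contour consists of fixed small circles around the nodes. The integral stays bounded. Thus $E$ is bounded near a generic point of each hyperplane $y_i=y_j$. By Step 1, $E$ is a polynomial in $(m,y)$.

\emph{Step 3: $E$ does not depend on $y$.} Fix distinct $y_2,\dots,y_{2n-1}$ and a generic $m$, and let $y_1\to\infty$. The element $\varphi_1$ is constant and invertible. For $j\ge2$, the ratio $\varphi_j/y_1$ tends to an invertible element. Hence
\[
\prod_i\det\varphi_i=O\big(y_1^{\,r(2n-2)}\big).
\]
The polynomial $D_{n-1}$ involves $m^*(z^l)$ only for $l\le2n-4$. In the sum for $m^*(z^l)$, each term with $j\ge2$ is $O(y_1^{-2})$, because $\varphi_j^{-1}$ and $1/\omega'(y_j)$ are both $O(y_1^{-1})$. The first term is $O(y_1^{\,l-2n+2})$, which is also $O(y_1^{-2})$. By homogeneity,
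\[
D_{n-1}(m^*)=O\big(y_1^{-2r(n-1)}\big).
\]
So the polynomial $E$ is bounded as $y_1\to\infty$, and it does not involve $y_1$. The same holds for every node.

Put $D_n(m)=E(m,y)$. It is homogeneous of degree $r(2n-1)-r(n-1)=rn$. The last claim follows from Step 1 if we include $t$ among the nodes.
\end{proof}

Lemmas \ref{lemW} and \ref{lemConstruct} give part (1) of the theorem.

\subsection{The remaining duality identities}

For $m\in\MM_n$, let $(z-t)^2m\in\MM_{n-1}$ be the functional $f\mapsto m((z-t)^2f)$.

\begin{lemma}
The identity $\mathrm{(I}_{p,q})$ holds for all $p,q\ge0$. For $n\ge1$,
\begin{equation}\label{chr}
\lim_{s\to\infty}s^{-r}D_n(m+se\,\delta_t)=D_{n-1}\big((z-t)^2m\big).
\end{equation}
\end{lemma}

\begin{proof}
If $t$ is not a node of the measure $m$, then
\begin{equation}\label{addnode}
\begin{split}
(m+se\,\delta_t)^*&=(z-t)^{-2}m^*+\frac{e}{s\,\omega(t)^2}\,\delta_t,\\
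C(m+se\,\delta_t)&=s^r\omega(t)^{2r}C(m).
\end{split}
\end{equation}
Letting $s\to0$, we obtain the following rule for $q\ge1$:
\begin{equation}\label{rule}
\mathrm{(I}_{p,q})\text{ and \eqref{chr} for }n=q\quad\text{imply}\quad\mathrm{(I}_{p,q-1}).
\end{equation}

We prove \eqref{chr} by induction. It holds for $n=1$, since $D_1(m)=\det m(1)$. Let $n\ge2$, and let $L(m)$ be the left side. By Lemma \ref{lemW}, the coefficient of $s^r$ in $D_n(m+sb\delta_t)$ is $L(m)\det b$. Clearly $L(m+b\delta_t)=L(m)$.

Let $\delta_t'$ be the functional $f\mapsto f'(t)$. The polynomial $D_n(m+sb\delta_{t+\eps})$ has degree at most $r$ in $s$ for every $\eps$. So does its derivative at $\eps=0$, which is $s\,(\partial_{b\delta_t'}D_n)(m+sb\delta_t)$. The coefficient of $s^{r+1}$ gives $\det b\cdot\partial_{b\delta_t'}L=0$. Hence $L$ is also constant in all directions $b\delta'_t$, and it depends only on $(z-t)^2m$.

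It now suffices to check \eqref{chr} when $m$ has $2n-3$ nodes, all different from $t$, and invertible weights. By \eqref{rule} and the induction hypothesis, $\mathrm{(I}_{n,n-2})$ holds. Apply it to $m+se\,\delta_t$ and let $s\to\infty$ in \eqref{addnode}. With $\tilde m=(z-t)^2m$, we get
\[
L(m)=\omega(t)^{2r}C(m)\,D_{n-2}\big((z-t)^{-2}m^*\big)=C(\tilde m)D_{n-2}(\tilde m^*).
\]
This is $D_{n-1}(\tilde m)$ by $\mathrm{(I}_{n-1,n-2})$, which proves \eqref{chr}.

Finally, $\mathrm{(I}_{p,p+1})$ holds by symmetry, and \eqref{rule} gives $\mathrm{(I}_{p,q})$ for all $q\le p$. Symmetry gives the rest.
\end{proof}

\subsection{Hyperbolicity}

Let $\mathcal C_n\subset\MM_n$ be the set of measures with exactly $2n-1$ nodes and weights in $\Omega$. It is connected, because the nodes can be listed in increasing order. We prove by induction that $\mathcal C_n$ lies in a hyperbolicity cone $\Gamma_n$ on which $D_n>0$. This gives part (2), since $b\delta_y$ is a limit of elements of $\mathcal C_n$ for each $b\in\overline\Omega$. It also shows that $\Gamma_n$ contains all measures with \emph{at least} $2n-1$ nodes and weights in $\Omega$, because $\Gamma_n+\overline\Gamma_n=\Gamma_n$.

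Let $w=\sum b_j\delta_{y_j}\in\mathcal C_n$. Write an arbitrary $m\in\MM_n$ as $\sum a_j\delta_{y_j}$, using the same nodes. The identity $\mathrm{(I}_{n,n-1})$ extends to complex weights, and gives
\[
D_n(m+iw)=\pm\Delta(y)^{2r}\prod_j\det(a_j+ib_j)\cdot D_{n-1}\Big(\sum_j\frac{-(a_j+ib_j)^{-1}}{\omega'(y_j)^2}\,\delta_{y_j}\Big).
\]
The determinants in the product are nonzero. The weights in the last factor lie in $J+i\Omega$. For $n\ge2$, the imaginary part of its argument is therefore in $\Gamma_{n-1}$, and the factor is nonzero. For $n=1$ it equals $1$.

Thus $D_n(m+iw)\ne0$ for all real $m$. By homogeneity and conjugation, $D_n$ is hyperbolic in the direction $w$. Also $D_n(w)=C(w)D_{n-1}(w^*)>0$. The connected set $\mathcal C_n$ lies in one component of $\{D_n\ne0\}$, and G\aa rding's theorem completes the induction.

\subsection{Relation to ordinary determinants}

A homomorphism $\rho$ as in (3) sends a frame to orthogonal projections with sum $I$. They all have rank $s/r$, since $X$ is connected. Hence $\det\rho(a)=(\det a)^{s/r}$ and $\rho(a^{-1})=\rho(a)^{-1}$. Lemma \ref{lemJacobi} in Appendix \ref{appJacobi} now shows that $\det[\rho(m(z^{i+j}))]$ and $D_n(m)^{s/r}$ satisfy the same recursion in $n$. They are therefore equal. The formula for $D_n(\nu e)$ follows in the same way from the scalar case of that lemma. This completes the proof of Theorem \ref{theoHankel}.

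\section{Fields over a Jordan algebra}\label{secJordan}

\subsection{Existence and correlation functions}

\theoField

\begin{proof}
Apply Lemma \ref{lemField} with $Z=D_n$ and $v(y,c)=c\delta_y$. Then $w=\nu e$, and the hypotheses are parts (1)--(3) of Theorem \ref{theoHankel}. By uniqueness, $D_n$ is invariant under $\Aut J$, and so is the field.

We have $w\in\overline\Gamma_n$ and $D_n(w)>0$, so $w\in\Gamma_n$. If $f$ takes finitely many values, all in the upper half-plane, then $\operatorname{Im}\int fv\,d\nu\,d\sigma\in\eps w+\overline\Gamma_n\subset\Gamma_n$ for some $\eps>0$. Thus \eqref{gen} is nonzero, which proves (1).

If $f$ depends only on $y$, then \eqref{gen} equals
\[
\Big(\det\Big[\int fy^{i+j}d\nu\Big]\Big/\det\Big[\int y^{i+j}d\nu\Big]\Big)^r.
\]
By Andr\'eief's identity, the ratio is the generating functional of the determinantal field with kernel $K_n$. This proves (2).

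For (3), by Lemma \ref{lemField} it suffices to show that
\begin{equation}\label{ratio}
G(a_1,\dots,a_k)=D_n\Big(\nu e+\sum_ia_i\delta_{y_i}\Big)\Big/D_n(\nu e).
\end{equation}
Choose $y_0$ such that $p_{n-1}(y_0)$ and all $(y_i-y_0)K_n(y_i,y_0)$ are nonzero. By the Christoffel--Darboux formula, $(z-y_0)K_n(z,y_0)$ is a nonzero multiple of a monic polynomial $Q$ of degree $n$ in the span of $p_n$ and $p_{n-1}$. Such a polynomial has distinct real zeros $\xi_1,\dots,\xi_n$, and there are $\lambda_\alpha>0$ such that $\nu=\sum\lambda_\alpha\delta_{\xi_\alpha}$ on polynomials of degree at most $2n-2$ \cite[Chapter 1]{akhiezer}. The Lagrange polynomials at these zeros are then orthogonal, so
\[
K_n(y,y')=\sum_\alpha\frac{Q(y)Q(y')}{\lambda_\alpha Q'(\xi_\alpha)^2(y-\xi_\alpha)(y'-\xi_\alpha)}.
\]

Put $\eta(z)=\prod_{i=1}^k(z-y_i)$. By homogeneity, multiplying the whole basis $\ell$ by a constant does not change $\Det_\ell$. We may therefore take $\ell_i=Q(y_i)\eta(z)/(z-y_i)$, and then $(\det\ell)^2=\Delta(y)^2\prod Q(y_i)^2$.

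For invertible $a_i$, consider the measure $m=\sum\lambda_\alpha e\,\delta_{\xi_\alpha}+\sum a_i\delta_{y_i}$. It has $n+k$ distinct nodes, and $\omega=Q\eta$. Substituting into the definition of $m^*$, we find
\[
\big[m^*(\ell_i\ell_j)\big]=\big[K_n(y_i,y_j)e\big]+\diag(a_i^{-1}).
\]
By $\mathrm{(I}_{n,0})$, we have $D_n(\nu e)=\Delta(\xi)^{2r}\prod\lambda_\alpha^r$, and so
\[
C(m)=D_n(\nu e)\,(\det\ell)^{2r}\prod_i\det a_i.
\]
Now \eqref{ratio} is exactly $\mathrm{(I}_{n,k})$.
\end{proof}

\subsection{Scaling limits}

\coroLimit

\begin{proof}
We first show that $R_k\le\prod_iR_1(y_i,c_i)$. By \eqref{ratio} with $k=1$, $R_1(y,c)=K_n(y,y)>0$. Put $u=\sum_{i\le k}c_i\delta_{y_i}/K_n(y_i,y_i)\in\overline\Gamma_n$. Hyperbolicity gives
\[
D_n(\nu e+tu)/D_n(\nu e)=\prod_j(1+\lambda_jt),\qquad\lambda_j\ge0.
\]
This polynomial has degree at most $k$. Its coefficient of $t$ is $k$, and its coefficient of $t^k$ is $R_k/\prod_iR_1(y_i,c_i)$. The bound follows from the inequality between arithmetic and geometric means.

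Let $\KK_n$ be the weighted kernel in the statement. The correlation functions with respect to $dy\otimes\sigma$ are obtained by replacing $a_i$ with $w_n(y_i)a_i$ in $G$. Rescaling $\ell_i$ by $\sqrt{w_n(y_i)w_n(y_0)}$, with $y_0\in U$, shows that this is the same as replacing $K_n$ with $\KK_n$ in both the matrix and the basis.

For almost every $(y_1,\dots,y_k)\in U^k$, almost every $y_0\in U$ is admissible for all $n$ and satisfies $\KK(y_i,y_0)\ne0$ for all $i$. The bases then converge to a basis, and the matrices converge. Hence $G$ converges at all invertible arguments, to a limit determined by $\KK$. Since $\deg G\le rk$, its coefficients converge as well.

So the correlation functions converge almost everywhere, and on a compact set they are bounded by $C^k$. By dominated convergence, the functionals $\sum_k\frac1{k!}\int\prod_i(f(x_i)-1)R_k$ converge whenever $f-1$ is bounded and compactly supported. The bound on $R_1$ gives tightness, and the claim follows.
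\end{proof}

\section{The field in $\R^d$}\label{secRd}

\subsection{Density and kernel}

\theoRd

\begin{proof}
The Pfaffian formula is proved in Appendix \ref{appPf}. For the other claims, let $J$ consist of the $2\kappa\times2\kappa$ matrices
\[
\begin{pmatrix}\alpha I&\gamma(x)\\ \gamma(x)&\alpha'I\end{pmatrix},\qquad\alpha,\alpha'\in\R,\quad x\in\R^d.
\]
This is a spin factor with determinant $\alpha\alpha'-|x|^2$. The element $b(x)$ with $\alpha=1$ and $\alpha'=|x|^2$ is a positive multiple of a primitive idempotent. Put $n=\lceil N/2\rceil$ and $v(x)=b(x)\delta_{|x|^2}\in\MM_n$.

If $N=2n$, let $Z=D_n$. If $N=2n-1$, let $Z=\partial_uD_n$, where $u=\lim_{y\to\infty}y^{2-2n}\diag(0,I)\delta_y$. Note that $u\in\overline\Gamma_n$ and that $D_n$ is affine in the direction $u$. In both cases, $Z$ is homogeneous of degree $N$, affine in the directions $v(x)$, and nonnegative on $\overline\Gamma_n$. For every complex measure $\tau$ on $\R^d$ with finite moments,
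\begin{equation}\label{power}
Z\Big(\int v\,d\tau\Big)^\kappa=\det\Big[\int\gamma(x)^{i+j}\,d\tau(x)\Big]_{0\le i,j<N}.
\end{equation}
For even $N$ this is Theorem \ref{theoHankel}(3). For odd $N$, apply that statement to $\int v\,d\tau+tu$. This adds $tI$ to the last $\kappa\times\kappa$ diagonal block, and we compare the coefficients of $t^\kappa$.

Taking $\tau=\sum_{i\le N}\delta_{x_i}$ gives $F_N=Z(\sum v(x_i))$, so $F_N$ is a polynomial. For $\tau=\mu$, the matrix in \eqref{power} is $I$ tensored with the moment matrix of $\pm|x|$, which is positive definite. Thus Lemma \ref{lemField} applies. For $\tau=f\mu$ with $\operatorname{Im}f>0$, the matrix has positive definite imaginary part and is invertible. By \eqref{gen}, the field is strongly Rayleigh.

Now replace the powers of $\gamma(x)$ by the $q_j(\gamma(x))$, which turns the matrix for $\mu$ into the identity. Using $\det(I+AB)=\det(I+BA)$, we get for small $t_i$
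\begin{align*}
\frac{Z(w+\sum_it_iv(x_i))}{Z(w)}&=\det\Big(I+\big[t_i\bK_N(x_i,x_j)\big]\Big)^{1/\kappa}\\
&=\exp\sum_{l\ge1}\frac{(-1)^{l-1}}{l\kappa}\Tr\Big(\big[t_i\bK_N(x_i,x_j)\big]^l\Big).
\end{align*}
The coefficient of $t_1\cdots t_k$ is the sum in (2).

Finally, let $f>0$ depend only on $y=|x|^2$. The odd powers of $\gamma(x)$ integrate to zero against $f\mu$, so \eqref{power} splits according to the parity of the indices. Hence \eqref{gen} is proportional to
\[
\det\Big[\int fy^{i+j}d\mu\Big]_{0\le i,j<\lceil N/2\rceil}\ \det\Big[\int fy^{i+j+1}d\mu\Big]_{0\le i,j<\lfloor N/2\rfloor}.
\]
Under the Gaussian measure, $y$ has density proportional to $y^{d/2-1}e^{-y/2}$. Andr\'eief's identity gives (3).
\end{proof}

For $d=1$, part (3) is the known decomposition of the singular values of the GUE; see \cite{edelman}.

\subsection{Holes}

\theoHoles

\begin{proof}
Let $T$ be the block matrix $\big[\int_Bq_i(\gamma(x'))q_j(\gamma(x'))\,d\mu(x')\big]_{0\le i,j<N}$. By \eqref{gen} and \eqref{power}, the hole probability is $\det(I-T)^{1/\kappa}$, and $M=\Tr T/\kappa$. Since $-\lambda/(1-\theta)\le\log(1-\lambda)\le-\lambda$ on $[0,\theta]$, it suffices to prove that $0\le T\le\theta I$.

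For $\xi=(\xi_j)\in(\C^\kappa)^N$, put $\psi(x')=\sum_jq_j(\gamma(x'))\xi_j$. Then
\[
\langle\xi,T\xi\rangle=\int_B|\psi|^2d\mu,\qquad|\xi|^2=\int|\psi|^2d\mu.
\]
On a sphere $\{su:|u|=1\}$ we have $\psi(su)=\psi_0+\gamma(u)\psi_1$, with vectors $\psi_0,\psi_1$ that depend only on $s$. The average of $|\psi|^2$ over the sphere is $|\psi_0|^2+|\psi_1|^2$, and its maximum is at most twice the average.

The intersection of $B$ with this sphere lies in a cap of angular radius $\arcsin(t/|x|)$. The normalized area of the cap is
\[
\int_0^{t/|x|}\frac{h^{d-2}\,dh}{\sqrt{1-h^2}}\Big/\Big(2\int_0^1\frac{h^{d-2}\,dh}{\sqrt{1-h^2}}\Big)\le\frac\theta2,
\]
as one sees by rescaling $h$ in the numerator. Integrating over $s$ gives $\langle\xi,T\xi\rangle\le\theta|\xi|^2$.
\end{proof}

\section{Comparison with quaternion fields}\label{secNew}

\theoNew

\begin{proof}
Suppose that a field with exactly $N\ge2$ points has a Hermitian quaternion kernel. We claim that
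\begin{equation}\label{seven}
\det\big[R_N(x_i,x_j',z_1,\dots,z_{N-2})\big]_{i,j=1}^7=0
\end{equation}
for almost every choice of the $N+12$ points involved.

For almost every choice, the kernel matrix on these points has nonnegative principal minors, and those of size $N+1$ vanish. It is therefore the Gram matrix of vectors in $\bH^N$. If the vectors of the $z_l$ are dependent, all entries in \eqref{seven} vanish. Otherwise let $v_i,v_j'\in\bH^2$ be the projections of the other vectors onto their orthogonal complement. The entries are then a common multiple of $|v_i|^2|v_j'|^2-|v_i^*v_j'|^2$. This is a real bilinear function of $v_iv_i^*$ and $v_j'v_j'^*$. These matrices lie in $\Herm_2(\bH)$, which has dimension $6$, and the claim follows.

For our fields, the left side of \eqref{seven} is real analytic on a connected manifold, and the background measure has a density. So it suffices to show that this function is not identically zero.

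(1) The last block row of the Vandermonde matrix, multiplied by $\gamma(x_N)^{1-N}$, tends to $(0,\dots,0,I)$ as $x_N\to\infty$. Hence $|x_N|^{2-2N}F_N\to F_{N-1}$. If \eqref{seven} held identically for $F_N$, it would therefore hold for $F_2(x,x')=|x-x'|^2$. But this kernel has rank $d+2\ge7$.

(2) Fix a frame $c_1,\dots,c_r$ and distinct $y_1,\dots,y_n$. Let the $z_l$ be the points $(y_i,c_j)$ other than $(y_n,c_1)$ and $(y_n,c_2)$. The elements of $J$ annihilated by $c_3,\dots,c_r$ form a spin factor $J'$ with unit $c_1+c_2$. Its dimension is at least $7$; in the octonion case it is $10$. Take $x=(y_n,c)$ and $x'=(y_n,c')$, where $c=(1,u)/2$ and $c'=(1,u')/2$ are primitive idempotents of $J'$. By $\mathrm{(I}_{n,0})$, $R_N$ is a positive constant times
\[
\det(c+c'+c_3+\dots+c_r)=(1-u\cdot u')/2.
\]
This kernel has rank $\dim J'\ge7$.
\end{proof}

\section{Open Problems}\label{secOpen}

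\begin{enumerate}
\item Kargin also asked for a matrix model of his field and for an analogue of Dyson's Brownian motion. We do not answer these questions, which now make sense in every dimension.
\item Theorem \ref{theoNew} concerns kernels with real quaternion values. It does not exclude more general Pfaffian formulas, which arise for densities that are a determinant times a Pfaffian \cite{rains}, as $F_N$ is. Are the octonion fields Pfaffian in this wider sense?
\item For which linear spaces of real symmetric matrices, other than Hankel matrices, does the determinant extend to entries in $\Herm_3(\bO)$ as a hyperbolic polynomial?
\end{enumerate}

\appendix

\section{Duality for block Hankel matrices}\label{appJacobi}

For a measure $m$ with values in the complex $s\times s$ matrices, write $H_n(m)=\det[m(z^{i+j})]_{0\le i,j<n}$, with $H_0=1$.

\begin{lemma}\label{lemJacobi}
For distinct $y_1,\dots,y_{p+q}$ and invertible matrices $A_i$,
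\[
H_p\Big(\sum_iA_i\delta_{y_i}\Big)=\Delta(y)^{2s}\prod_i\det A_i\cdot H_q\Big(\sum_i\frac{A_i^{-1}}{\omega'(y_i)^2}\,\delta_{y_i}\Big).
\]
\end{lemma}

\begin{proof}
Let $V=[y_i^jI]$ with $0\le j<p+q$, and let $S=V^T\diag(A_i)V$. Then $\det S=\Delta(y)^{2s}\prod\det A_i$, and the minor of $S$ on its first $p$ blocks is the left side.

The $(j,i)$ block of $V^{-1}$ is $I$ times the coefficient of $z^j$ in the $i$th Lagrange polynomial. This coefficient equals $h_{p+q-1-j}(y_i)/\omega'(y_i)$, where $h_l$ is a monic polynomial of degree $l$ that does not depend on $i$. So the minor of $S^{-1}$ on its last $q$ blocks is the factor $H_q$ on the right. Jacobi's identity for complementary minors finishes the proof.
\end{proof}

\section{Proof of the Pfaffian formula}\label{appPf}

We let $x_i\in\R^d$ and distinct $y_i\in\R$ vary independently. Let $V_N$ be the block matrix whose $i$th row consists of the first $N$ terms of
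\[
I,\quad\gamma(x_i),\quad y_iI,\quad y_i\gamma(x_i),\quad y_i^2I,\quad\dots
\]
For $y_i=|x_i|^2$ this is the matrix that defines $F_N$. Let $A_{ij}=|x_i-x_j|^2/(y_j-y_i)$, and for odd $N$ add an index $0$ with $A_{0j}=1$. We prove by induction that
\begin{equation}\label{pf}
|\det V_N|^{2/\kappa}=\Delta(y)\Pf A.
\end{equation}

Both sides equal $1$ for $N=1$. Both are unchanged by a common translation of the $x_i$ or of the $y_i$; on the left this is a unitriangular block column operation. So let $x_1=0$ and $y_1=0$. By continuity we may assume that $x_i\ne0$ for $i\ge2$. As in vector-valued Thiele interpolation \cite{gm}, put $x_i'=y_ix_i/|x_i|^2$. Primes will refer to the $N-1$ pairs $(x_i',y_i)$.

The first row of $V_N$ is $(I,0,\dots,0)$. Delete it together with the first column, and extract $\gamma(x_i)$ from row $i$. Since $y_i\gamma(x_i)^{-1}=\gamma(x_i')$, we get
\[
|\det V_N|^{2/\kappa}=\prod_{i\ge2}|x_i|^2\cdot|\det V'_{N-1}|^{2/\kappa}.
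\]

On the other side, put $\alpha_i=A_{1i}=|x_i|^2/y_i$. Expanding the squares gives
\[
\alpha_i\alpha_jA'_{ij}=A_{ij}+\alpha_i-\alpha_j,\qquad i,j\ge2.
\]
If $N$ is even, the right side is obtained from $A$ by subtracting row and column $1$ from all the others. If $N$ is odd, it is the Schur complement of the block with indices $0,1$, whose Pfaffian is $1$. In both cases $\Pf A=\prod\alpha_i\cdot\Pf A'$. Since $\Delta(y)=\prod_{i\ge2}y_i\cdot\Delta(y_2,\dots,y_N)$, the two sides of \eqref{pf} satisfy the same recursion. \hfill$\square$

\end{document}
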